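# On Maximally Permissive Safety Control of Multi-Agent Discrete-Event Systems by Constant-Size Vetoing Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we consider discrete-event systems made of $n$ independent agents, copied from fixed templates and subject to a regular safety specification on template events. The maximally permissive supervisor may need a number of states that grows with $n$. We ask whether it can nevertheless be replaced by $n$ controllers of constant size, if each observes all events and may veto any controllable one. We prove that it can whenever the templates are *readable*, which holds for instance if each template event labels a single transition. The controllers are copies of one automaton under different relabeling maps. They never communicate, and they can be designed so that any prescribed positive fraction of them suffices. We then show that linearly many controllers may be necessary, and that without readability each of $n$ controllers may need polynomially many bits. Finally, for strongly connected templates with one transition per event, we characterize the conditions on agent counts that constant-size controllers can use to guard an event. Three examples are given; the last shows that the main result does not extend to general nonblocking specifications.

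## I. INTRODUCTION

Factories and warehouses often contain many copies of a few kinds of agents. Supervisory control theory [4] provides an optimal (i.e. maximally permissive) supervisor for each population, but its state size may grow with the population. Liu, Cai, and Li [1] proposed to erase agent identities by a *relabeling map*. They obtained a supervisor, and one local controller per agent, whose sizes do not depend on the number of agents. The price is that the controlled behavior need not be optimal.

For a single supervisor this price is unavoidable. If some event is safe exactly when fewer than two machines are busy, an optimal supervisor has to count the busy machines. But $n$ controllers of constant size have, between them, room for such a count. The difficulty is that each of them must decide alone. This suggests a question: *can optimal behavior be achieved by scalable controllers, one per agent, even when no scalable supervisor achieves it?*

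We study this question in the conjunctive architecture [6], where an event is disabled as soon as one controller vetoes it. Our contributions are threefold.

First, for readable templates the answer is yes for every regular safety specification on template events (Theorem 1). All controllers run the same finite automaton, and controller $j$ sees the plant through its own relabeling map. Neither the automaton nor the maps depend on $n$. No controller vetoes an event that the optimal supervisor enables, whereas every event it disables is vetoed by all but a prescribed fraction of the controllers. Hence the design also tolerates missing and faulty controllers.

Second, we show that the ingredients of this result are needed. Already for two-state machines, controllers of bounded size must be $\Omega(n)$ in number, must share the veto, and must distinguish more than "my agent" from "the others" (Theorem 2). Every template that is not readable, once a breakdown transition is attached, admits for each $c\ge2$ a specification for which $n$ controllers need $\Theta(n^{1-1/c})$ bits per controller (Theorem 3).

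Third, for strongly connected templates with one transition per event, we determine which conditions on agent counts can guard an event using bounded controllers. If any number of such controllers suffices, then one per agent suffices (Theorem 4).

We note that writing an automaton as an intersection of smaller ones is studied in [7], [8], and that codes have been used to protect state machines against faults [9]. Here coding serves to bound the size of the components while their intersection grows. Our construction is a linear sketch in the spirit of [10], and it uses matrix rank in the manner of rank extractors and condensers [11], [12]. Its deterministic version applies the leading-term argument of [11] in a function field; function-field rank extractors are due to [13], see also [14]. The cutoff in Lemma 1 is the standard backward coverability argument [15]. We claim no novelty for these tools.

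The work closest to ours is [1] and its continuation under partial observation. Sufficient conditions for a scalable supervisor to be optimal are given in [2], and checking one of them is shown to be PSPACE-complete in [3]. In this line of work the controlled behavior is that of one bounded supervisor, so it cannot be optimal in the counting example above. Supervisor localization [5] does preserve optimality. However, it lets each controller disable only its own agent's events, and in that example its controllers cannot stay bounded. By contrast, with a shared veto and full observation we obtain bounded size and optimality together.

Section II formulates the problem and Section III solves it. Section IV proves the lower bounds, and Section V gives the characterization. Section VI presents examples and Section VII concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Preliminaries

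Write $[n]=\{1,\dots,n\}$. Inequalities and minima involving vectors are componentwise.

Let $\mathbf H_1,\dots,\mathbf H_l$ be deterministic reachable generators, called *templates*. Their state sets are pairwise disjoint with union $Q$. Their event sets are pairwise disjoint with union $T=T_c\,\dot\cup\,T_u$, partitioned into controllable and uncontrollable events.

A *plant* $\mathbf G$ is the synchronous product of agents $1,\dots,n$, each a copy of some template. Agent $i$ uses the event $\tau_i$ in place of $\tau$, so agents share no events. The plant alphabet is $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_u$, and the relabeling map of [1] is $R(\tau_i)=\tau$. For $w\in L(\mathbf G)$ and $p\in Q$, let $S_p(w)$ be the set of agents at state $p$ after $w$. The *count vector* $m(w)\in\mathbb N^Q$ has entries $m_p(w)=|S_p(w)|$.

The specification is a deterministic generator $\mathbf E=(X,T,\xi,x_0,X_m)$. We complete $\xi$ with an absorbing state $\bot$ and write $x(w)=\xi(x_0,R(w))$. A language $K'\subseteq L(\mathbf G)$ is *controllable* if $\overline{K'}\Sigma_u\cap L(\mathbf G)\subseteq\overline{K'}$. The *optimal safe behavior* is the supremal controllable sublanguage
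$$K:=\sup\mathcal C\big(L(\mathbf G)\cap R^{-1}L(\mathbf E)\big).$$

A *controller* is a complete deterministic automaton over $\Sigma$ in which each state *vetoes* a subset of $\Sigma_c$. A family of controllers *realizes* a nonempty prefix-closed language $K'\subseteq L(\mathbf G)$ if, for all $w\in K'$ and $w\sigma\in L(\mathbf G)$,
$$w\sigma\notin K'\iff\text{some controller vetoes $\sigma$ after $w$.}$$
As in [1], the size of a controller is its number of states.

### B. Problem Formulation

We make the following assumptions.

(A1) Only plants with $K\ne\emptyset$ are considered.

(A2) The templates are *readable*: two distinct transitions with the same label are either both selfloops or the reverses of each other.

Under (A2), each $\tau\in T$ determines a set $\partial\tau\subseteq Q$. It is empty if $\tau$ labels only selfloops, and otherwise consists of the two endpoints of any $\tau$-transition. An occurrence of $\tau_i$ changes the membership of $i$ in $S_p$ exactly when $p\in\partial\tau$. Any template becomes readable if agents report the source state along with each event.

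We formulate the Optimal Scalable Distributed Control Problem (OSDCP):

*Given the templates and $\mathbf E$, design a finite automaton $\mathbf{LOC}$ with a veto rule, and relabeling maps $R_1,R_2,\dots$ into its alphabet, such that*

*(i) $\mathbf{LOC}$ and the maps $R_j$ are independent of the numbers of agents;*

*(ii) for every plant with $n$ agents, the controllers $\mathbf{LOC}_j:=R_j^{-1}(\mathbf{LOC})$, $j\in[n]$, suitably initialized, realize $K$.*

Here $R_j^{-1}(\mathbf{LOC})$ treats $\sigma$ as $\mathbf{LOC}$ treats $R_j(\sigma)$, so it has the same states as $\mathbf{LOC}$.

## III. OPTIMAL SCALABLE DISTRIBUTED CONTROL

The idea is to let each controller maintain a *lower bound* on each count, in the form of the rank of a small matrix. A lower bound never causes a wrong veto. We then arrange that at every moment most controllers have bounds that are good enough.

Let $\mathbb F$ be a finite field of characteristic 2. A *tagging* assigns a column vector $u_j(i)\in\mathbb F^k$ to all positive integers $i,j$. For a finite set $S$ of agents put
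$$Y_j(S):=\sum_{i\in S}u_j(i)\,u_j(i)^{\mathsf T}.$$
Clearly $\operatorname{rk}Y_j(S)\le|S|$. Say that $j$ *fails on* $S$ if $\operatorname{rk}Y_j(S)<\min(c,|S|)$. The tagging is *$(c,\delta)$-good* if, for every $n$ and every $S\subseteq[n]$, fewer than $\delta n$ indices $j\in[n]$ fail on $S$.

Fix $\delta\in(0,1]$. The design procedure is as follows.

(P1) For $x\in X\cup\{\bot\}$, let $B_x\subseteq\mathbb N^Q$ be the set of count vectors from which the agents can execute an uncontrollable string $y$, possibly empty, with $\xi(x,R(y))=\bot$. Compute these sets and the cutoff $c$ of Lemma 1 below.

(P2) Choose a $(c,\delta/|Q|)$-good tagging by Proposition 1 below. Set $R_j(\tau_i):=(\tau,u_j(i))$.

(P3) Build $\mathbf{LOC}$ over $T\times\mathbb F^k$. Its states are the tuples $(x,(Y_p)_{p\in Q})$, where $x\in X\cup\{\bot\}$ and each $Y_p$ is a symmetric $k\times k$ matrix. The event $(\tau,u)$ leads to
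$$x'=\xi(x,\tau),\qquad Y'_p=\begin{cases}Y_p+uu^{\mathsf T},&p\in\partial\tau,\\ Y_p,&p\notin\partial\tau.\end{cases}$$
This event is vetoed if and only if $\tau\in T_c$ and $(\operatorname{rk}Y'_p)_{p\in Q}\in B_{x'}$.

(P4) Start $\mathbf{LOC}_j$ at $x=x_0$ and $Y_p=Y_j(S_p(\varepsilon))$.

Our main result is the following.

**Theorem 1.** *Suppose that (A1) and (A2) hold. Then (P1)–(P4) solve OSDCP with $(|X|+1)\,|\mathbb F|^{|Q|k(k+1)/2}$ states per controller. Moreover, for every plant with $n$ agents, every $w\in K$ and every $w\sigma\in L(\mathbf G)$:*

*(i) if $w\sigma\in K$, no controller vetoes $\sigma$ after $w$;*

*(ii) if $w\sigma\notin K$, more than $(1-\delta)n$ controllers veto $\sigma$ after $w$.*

The guarantee covers all strings and all populations at once. It rests on the existence of good taggings.

**Proposition 1.** *Let $c\ge1$ and $0<\delta\le1$.*

*(i) Let $0<\eta<1$ and $k\ge c+(c/\delta)\log_2(8/\eta)$. Choose $f(z)\in\mathbb F_2^k$, $z\in\mathbb Z$, independently and uniformly. With probability at least $1-\eta$, the tagging $u_j(i)=f(i-j)$ is $(c,\delta)$-good.*

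*(ii) For some $\mathbb F$ and $k$ depending only on $c,\delta$, there is a $(c,\delta)$-good tagging for which $u_j(i)$ is deterministically computable in time polynomial in $i+j$.*

With the tagging in (i), all controllers even share one relabeling map, provided each addresses the agents relative to its own index. Part (ii) is proved in the Appendix.

*Proof of Proposition 1(i).* We first note that if $Y$ is symmetric and $u$ is outside its column space, then $\operatorname{rk}(Y+uu^{\mathsf T})=\operatorname{rk}Y+1$. Indeed, $(Y+uu^{\mathsf T})z=0$ forces $u^{\mathsf T}z=0$ and $Yz=0$. The column space of $Y$ is $(\ker Y)^\perp$, so $u^{\mathsf T}$ does not vanish on $\ker Y$. Thus the kernel loses exactly one dimension.

Let $S$ be nonempty with largest element $i$. Say that $j$ *collides on* $S$ if $Y_j(S\setminus\{i\})$ has rank at most $c$ and its column space contains $f(i-j)$. This event depends only on the values $f(z)$ with $z\le i-j$. Given the values with $z<i-j$, its probability is at most $2^{c-k}$. Revealing $f$ in increasing order of $z$, we see that all members of a set $J$ collide on $S$ with probability at most $2^{(c-k)|J|}$.

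For each $n$ there are at most $4^n$ pairs $S,J\subseteq[n]$. Hence the probability that, for some $n$ and some $S\subseteq[n]$, at least $\delta n/c$ members of $[n]$ collide on $S$ is at most
$$\sum_{n\ge1}4^n\,2^{(c-k)\delta n/c}\le\sum_{n\ge1}(\eta/2)^n\le\eta .$$

Suppose this does not happen, and let $S\subseteq[n]$. Put $d=\min(c,|S|)$, and let $S^t$ be $S$ without its $t$ largest elements. Fewer than $\delta n$ indices $j\in[n]$ collide on any of $S^0,\dots,S^{d-1}$. For every other $j$ and all $t<d$,
$$\operatorname{rk}Y_j(S^t)\ge\min\big(c,\ \operatorname{rk}Y_j(S^{t+1})+1\big).$$
This holds because a rank of at most $c$ increases by one, while a larger rank drops by at most one. It follows that $\operatorname{rk}Y_j(S)\ge d$. $\square$

To prove Theorem 1 we need one lemma, whose proof is in the Appendix.

**Lemma 1.** *(i) If $w\in K$ and $w\sigma\in L(\mathbf G)$, then $w\sigma\notin K$ if and only if $m(w\sigma)\in B_{x(w\sigma)}$.*

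*(ii) Each $B_x$ is upward closed, with a computable finite set of minimal elements. There is a computable $c\ge1$ such that, for all $x$, the conditions $m\in B_x$ and $m'\ge\min(m,c)$ imply $m'\in B_x$.*

*Proof of Theorem 1.* Steps (P1)–(P3) do not involve the numbers of agents, and the state count is immediate.

We claim that after $w\in L(\mathbf G)$ the state of $\mathbf{LOC}_j$ is
$$\big(x(w),\ (Y_j(S_p(w)))_{p\in Q}\big).\tag{1}$$
This holds initially by (P4). By (A2), the event $\tau_i$ inserts $i$ into $S_p$, or deletes it, exactly for $p\in\partial\tau$. In characteristic 2 both changes add $u_j(i)u_j(i)^{\mathsf T}$ to $Y_j(S_p)$. So (P3) preserves (1).

Now let $w\in K$ and $w\sigma\in L(\mathbf G)$. Write $x=x(w\sigma)$, $m=m(w\sigma)$, and $r^j=(\operatorname{rk}Y_j(S_p(w\sigma)))_{p\in Q}$. By (1), controller $j$ vetoes $\sigma$ exactly when $\sigma\in\Sigma_c$ and $r^j\in B_x$.

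If $w\sigma\in K$, then $m\notin B_x$ by Lemma 1(i). Since $r^j\le m$ and $B_x$ is upward closed, $r^j\notin B_x$ for all $j$. This proves (i).

If $w\sigma\notin K$, then $m\in B_x$, and $\sigma\in\Sigma_c$ because $K$ is controllable. Fewer than $\delta n/|Q|$ indices fail on each set $S_p(w\sigma)$. Hence more than $(1-\delta)n$ indices satisfy $r^j\ge\min(m,c)$, and for these $r^j\in B_x$ by Lemma 1(ii). This proves (ii). Together, (i) and (ii) show that the controllers realize $K$. $\square$

**Corollary 1.** *Under the assumptions of Theorem 1:*

*(i) Every subfamily of at least $\delta n$ controllers realizes $K$.*

*(ii) Let $\delta<1/2$, and disable an event when more than $n/2$ controllers veto it. The controlled behavior is $K$ even if up to $(1/2-\delta)n$ controllers vote arbitrarily.*

*(iii) If $K_m:=K\cap L_m(\mathbf G)\cap R^{-1}L_m(\mathbf E)$ has closure $K$, the controllers realize the closed behavior of the optimal nonblocking supervisor.*

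*Proof.* Parts (i) and (ii) follow by counting vetoes. In (iii), $K_m$ is controllable. It also contains every controllable sublanguage of $L_m(\mathbf G)\cap R^{-1}L_m(\mathbf E)$, since each of these lies in $K$. $\square$

*Remark 1.* Enlarging the plant by agent $n+1$ requires no new synthesis. One adds $\mathbf{LOC}_{n+1}$, and each existing controller receives one new tag and one rank-one term in its initial state.

*Remark 2.* The constants in Theorem 1 can be large, and the read-only tags are not counted as states. We therefore do not claim a practical memory saving over binary counters. Section VI.A gives a case in which the controllers are small.

## IV. LIMITS OF SCALABLE DISTRIBUTED CONTROL

Our lower bounds use one family of specifications. Take $\nu$ copies of a template in which an uncontrollable event $b$ labels a single transition, from a state $p$ to another state. Add a *gate*, namely an agent with one state and a controllable selfloop $g$. Thus $n=\nu+1$.

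Let $\mathbf E_c$ forbid the substring $gb^c$. Then
$$K=\{w\in L(\mathbf G):\ g\text{ occurs in $w$ only when }m_p<c\}.\tag{2}$$
Indeed, the right side is controllable, and it is legal because each $b$ lowers $m_p$. If $g$ occurs when $m_p\ge c$, then $b^c$ can follow uncontrollably.

We shall also use the fact that every map $\varphi$ from a set of at most $s$ elements to itself satisfies
$$\varphi^{s+\lambda}=\varphi^s,\qquad\lambda:=s!.\tag{3}$$

### A. Number, Authority, and Symmetry of Controllers

A *machine* is the readable template with a controllable transition $a$ from its initial state *idle* to $p=$ *busy*, and a transition $b$ back.

**Theorem 2.** *Consider $\nu\ge2$ machines, a gate, and $\mathbf E_2$. Suppose that $N$ controllers with at most $s\ge2$ states each realize $K$.*

*(i) $N\ge\nu/s^{2s+3}$.*

*(ii) If only one controller may veto $g$, then $s\ge\nu$.*

*(iii) If in each controller all but at most one of the machines have identical transitions, then $s!+2s\ge\nu$.*

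Part (ii) covers both a single supervisor and controllers restricted to their own agent's events. For (i) we use the following zero-sum theorem [16, Theorem 1.1]: in a finite abelian group $A$ of exponent $\lambda$, a sequence with no nonempty zero-sum subsequence has length at most $\lambda(1+\ln(|A|/\lambda))$.

*Proof.* (i) For a controller $C$, the *$C$-type* of machine $i$ is the map that $b_i$ induces on the states of $C$. There are $d\le Ns^s$ pairs consisting of a controller and one of its types. Go through these pairs in turn. For each, reserve a *block* of $s$ machines of that type that are not yet reserved, or all the remaining ones if there are fewer. At most $Ns^{s+1}$ machines are reserved.

To each unreserved machine assign the vector in $\mathbb Z_\lambda^d$ that has a 1 at each pair to which the machine belongs, and 0 elsewhere. Suppose that a nonempty set $S$ of unreserved machines has sum zero. Then $S$ contains a multiple of $\lambda$ machines of each $C$-type, for every $C$. In particular $|S|\ge2$.

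Let $w$ start all machines, then finish the blocks one after another, and then finish the other machines outside $S$. The busy machines after $w$ are those of $S$. By (2), some controller $C$ vetoes $g$ after $w$.

Consider a $C$-type $\varphi$ occurring in $S$. Its block has exactly $s$ members, since a machine of this type remained unreserved. Immediately after that block, insert the finishing events of the members of $S$ of type $\varphi$. By (3), the state reached by $C$ is unchanged. Doing this for every $C$-type gives a $g$-free plant string after which all machines are idle and $C$ vetoes $g$. This contradicts (2).

So no such $S$ exists. Using $\lambda\le s^s$ and $\ln\lambda\le s^2$, the zero-sum theorem gives
$$\nu\le Ns^{s+1}+\lambda(1+Ns^s\ln\lambda)\le Ns^{2s+3}.$$

(ii) Suppose that $a_1\cdots a_t$ and $a_1\cdots a_{t'}$, with $1\le t<t'\le\nu$, lead that controller to the same state. Appending $b_1\cdots b_{t-1}$ leaves one busy machine in the first case and at least two in the second. The controller treats $g$ alike in both cases, contradicting (2).

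(iii) Suppose $\nu\ge\lambda+2s+1$. Start all machines, and finish all except a set $S$ of $\lambda+1$ of them. Some controller $C$ then vetoes $g$. Call a machine *ordinary* if it is not the exceptional machine of $C$.

There were at least $2s$ finishing events, so some $s$ consecutive ones belong to ordinary machines. After these, insert the finishing events of $\lambda$ ordinary members of $S$. By (3), $C$ still vetoes $g$, although only one machine is busy. This contradicts (2). $\square$

### B. Necessity of Readability

To *attach a breakdown* at a state $p$ means to add a transition from $p$ to a new state, labeled by a new uncontrollable event $b$. This operation preserves readability, so Theorem 1 continues to apply to readable templates. For all other templates the situation is different.

**Theorem 3.** *Every template that is not readable has a state $p$ with the following property. Attach a breakdown at $p$, and consider $\nu\ge2c$ copies, a gate, and $\mathbf E_c$. If $N$ controllers with at most $s$ states each realize $K$, then*
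$$\log_2(4Ns)\ge\frac{\nu}{2N^{1/c}}.$$
*For fixed $c\ge2$ and $N=n$, the least possible value of $\log_2s$ is $\Theta(n^{1-1/c})$.*

*Proof.* Take transitions $p\to p'$ and $r\to r'$ with a common label $a$ that violate (A2), with $p\ne p'$. By determinism $r\ne p$. If $r'=p$, then $p'\ne r$, so $r\notin\{p,p'\}$; in that case we exchange the roles of the two transitions. Thus we may assume $p\notin\{p',r,r'\}$.

For $A\subseteq[\nu]$, fix a $g$-free string $w_A$ that takes the agents in $A$ to $p$ and the others to $r$. For a set $I\subseteq[\nu]$ of size $c$, let $y_I$ consist of the events $a_i$, $i\notin I$, in increasing order. Then $w_Ay_I\in K$ and $S_p(w_Ay_I)=A\cap I$. By (2),
$$g\text{ is vetoed after }w_Ay_I\iff I\subseteq A.\tag{4}$$

If a controller state is reached by some $w_A$, define its *core* as the intersection of all sets $A$ for which $w_A$ reaches it. Choose $A$ uniformly at random. A state whose core has size $t$ is reached with probability at most $2^{-t}$. So with probability at least $3/4$, all $N$ cores reached have size at most $\log_2(4Ns)$. With probability at least $1/2$ we have $|A|\ge\nu/2$. Fix a set $A$ with both properties, and let $t$ be the largest size of its $N$ cores.

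Let $I\subseteq A$ have size $c$. By (4), some controller vetoes $g$ after $w_Ay_I$. It also does so after $w_{A'}y_I$ whenever $w_{A'}$ leads it to the same state as $w_A$. By (4) again, $I$ is contained in the core of that state. Hence $c\le t\le|A|$, and
$$N\ge\binom{|A|}{c}\Big/\binom tc\ge\Big(\frac{|A|}{t}\Big)^c\ge\Big(\frac{\nu}{2\log_2(4Ns)}\Big)^c.$$

For the matching upper bound, split the $\nu$ agents into $\lfloor n^{1/c}\rfloor$ nearly equal parts. For each $c$-tuple of parts, let one controller track every agent in these parts and veto $g$ when at least $c$ of them are at $p$. These at most $n$ controllers realize (2), with $O(n^{1-1/c})$ bits each. $\square$

## V. CONDITIONS ENFORCEABLE BY SCALABLE CONTROLLERS

Safety specifications lead to upward closed sets of forbidden counts. We now ask what else bounded controllers can enforce, if their number is unrestricted.

Let $B\subseteq\mathbb N^Q$ be arbitrary. For a plant with $\nu\ge1$ agents and an additional gate, let $K_B$ consist of the plant strings in which $g$ never occurs while the count vector is in $B$. Call two count vectors *compatible* if they have the same total on each template.

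**Theorem 4.** *Suppose that the templates are strongly connected and that each event labels one transition. The following are equivalent.*

*(i) There is an $s$ such that, for every plant, $K_B$ is realized by some family of controllers with at most $s$ states each.*

*(ii) There are $c,M\ge1$ such that, for all compatible $m,m'$,*
$$m\in B,\quad m'\equiv m\ (\mathrm{mod}\ M),\quad m'\ge\min(m,c)\quad\Longrightarrow\quad m'\in B.$$

*(iii) There is an $s$ such that, for every plant, $K_B$ is realized by $\nu$ controllers with at most $s$ states each.*

In this setting, then, ranks and residues already provide everything that bounded controllers can do.

*Proof.* (iii)$\Rightarrow$(i) is trivial.

(ii)$\Rightarrow$(iii). Take a $(c,1/|Q|)$-good tagging. Controller $j$ stores the matrices of (P3) and the count vector modulo $M$. It can update the latter because each event labels one transition.

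The controller vetoes $g$ when $B$ contains every vector that has the plant's totals, has the stored residues, and dominates the stored ranks. The true count vector $m$ is such a vector, so a veto implies $m\in B$. Conversely, let $m\in B$. Some controller has ranks at least $\min(m,c)$, and by (ii) it vetoes $g$.

(i)$\Rightarrow$(ii). Put $M=\lambda=s!$ and $c=s^{s|T|}(s+\lambda)$. Let $m\ne m'$ satisfy the premise of (ii), and take a plant with their totals. For distinct states $p,q$ of one template, fix a template string $y_{pq}$ leading from $p$ to $q$.

Construct a $g$-free string $w$ as follows. First bring the agents to a configuration with counts $m$. Then perform one *round* for each ordered pair $(p,q)$ as above and each set of $s$ agents at $p$. In a round, these agents execute $y_{pq}$ one after another, and then execute $y_{qp}$ one after another. Each round restores the configuration. Hence $m(w)=m$, and some controller $C$ vetoes $g$ after $w$.

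Put two agents in the same *cell* if they occupy the same state in this configuration and their corresponding events induce the same maps on the states of $C$. There are at most $s^{s|T|}$ cells at each state. In each cell designate $s$ agents, or all of them if there are fewer.

In every round, replace the participants by distinct designated agents from the same cells. The result is a plant string on which $C$ has the same run, and undesignated agents now take part in no round. Within each cell, divide the undesignated agents into *batches* of $\lambda$, leaving fewer than $\lambda$ over. The batches at $p$ contain at least $m_p-c$ agents in total.

Any batch at $p$ can be sent to any other state $q$ of its template without changing the final state of $C$. To see this, note that its cell has more than $s$ members, so some round for $(p,q)$ lies entirely within the cell. The first half of that round induces $\varphi^s$ on $C$, where $\varphi$ is the map induced by one member executing $y_{pq}$. Immediately after this half, let each member of the batch execute $y_{pq}$. By (3), the state of $C$ is unchanged. Different batches can be sent independently.

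If $m'_p<m_p$, then $m'_p\ge c$, so $m_p-m'_p$ is a multiple of $\lambda$ not exceeding $m_p-c$. Thus there are enough batches at $p$ to remove the surplus. By compatibility and congruence, the removed batches can exactly fill the deficits in each template. We obtain a $g$-free plant string with counts $m'$ after which $C$ vetoes $g$. Therefore $m'\in B$. $\square$

## VI. ILLUSTRATING EXAMPLES

### A. One Threshold

Consider $\nu$ machines, a gate, and $\mathbf E_c$. Here the matrices can be replaced by something much smaller. Controller $j$ stores the number of busy machines among $1,\dots,j$ modulo $c+1$, and vetoes $g$ when the residue is $c$.

A veto implies that at least $c$ machines are busy. Conversely, if at least $c$ are busy, the controller of the $c$-th busy machine in index order vetoes $g$. So these controllers realize (2).

For $c=2$, this gives $\nu$ controllers with **three states** each. By Theorem 2, a single supervisor needs at least $\nu$ states, and any family of bounded controllers needs $\Omega(\nu)$ members.

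### B. Two Thresholds

Take a gate and two groups of $\nu$ machines, with finishing events $b$ and $b'$. Forbid the substring $gbb'$. Then $g$ must be vetoed exactly when both groups contain a busy machine. Theorem 1 applies, and this example explains why its construction resembles an error-correcting code.

Let $z,z'\in\mathbb F_2^\nu$ indicate the busy machines of the two groups. Consider any solution with $O(\nu)$ controllers in which the state of controller $j$ is $(A_jz,A'_jz')$, for binary matrices with a fixed number $h$ of rows. A controller with $A_jz=0$ or $A'_jz'=0$ cannot veto $g$, because its state is consistent with an idle group.

Fix $z\ne0$ and let $J=\{j:A_jz\ne0\}$. The matrices $A'_j$, $j\in J$, must have trivial common kernel, so $|J|\ge\nu/h$. Thus $z\mapsto(A_jz)_j$ is necessarily a code whose rate and relative distance are bounded away from zero. This is the classical argument for intersecting codes [17].

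### C. A Nonblocking Specification

Take the same agents, but let all events be controllable. The plant is marked when all machines are idle. Let $\mathbf E$ mark all $g$-free strings, and all strings $vgy$ with $v$ $g$-free and $y\in\{b,bb'\}^*$.

The optimal nonblocking supervisor allows every $g$-free plant string. It enables the first $g$ exactly when the second group has no more busy machines than the first, since only then can all machines finish.

Suppose a family of controllers realizes this behavior. Start $\nu-1$ machines of the first group, and then all $\nu$ of the second. Some controller must now veto $g$. If it has at most $\nu$ states, it repeats a state during the last $\nu$ events. Deleting the events between the repetitions gives a string after which it still vetoes $g$, although $g$ must be enabled.

Hence some controller has more than $\nu$ states, however many controllers are used. In particular, Theorem 1 does not extend to general nonblocking specifications.

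## VII. CONCLUSIONS

We have shown that, for readable templates and regular safety specifications on template events, optimal behavior is realized by $n$ differently relabeled copies of one finite automaton that share the veto. We have also shown that the linear number of controllers, the shared veto, readability, and the restriction to safety are each necessary in general. For strongly connected templates with one transition per event, we have characterized the count conditions with which bounded controllers can guard an event.

It remains open how small the controllers can be made for a given specification, and what survives under partial observation.

## APPENDIX

*Proof of Lemma 1.* (i) Let $K'$ consist of the plant strings all of whose prefixes $v$ satisfy $m(v)\notin B_{x(v)}$. This language is prefix-closed, and it is legal since $B_\bot=\mathbb N^Q$. It is controllable because, for uncontrollable $\sigma$, the condition $m(v\sigma)\in B_{x(v\sigma)}$ implies $m(v)\in B_{x(v)}$.

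A prefix $v$ with $m(v)\in B_{x(v)}$ has an illegal uncontrollable continuation, so it cannot lie in the closure of a legal controllable language. Hence $K=K'$, which gives (i).

(ii) Additional agents can stay still, so each $B_x$ is upward closed. To compute these sets, begin with $\mathbb N^Q$ for $\bot$ and with $\emptyset$ for the other states. Let $e_p$ denote the unit vectors. Whenever $p\to q$ is a transition with uncontrollable label $\tau$, and $v$ is a minimal element of the current set for $\xi(x,\tau)$, add to the set for $x$ all vectors dominating $e_p+\max(v-e_q,0)$.

These are exactly the vectors from which that transition can occur and lead to a vector dominating $v$. By Dickson's lemma, ascending chains of upward closed subsets of $\mathbb N^Q$ stabilize. So the iteration terminates with the sets $B_x$.

Let $c\ge1$ bound all entries of their minimal elements. If $m$ dominates one of these elements, then so does $\min(m,c)$. $\square$

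*Proof of Proposition 1(ii).* Let $\ell$ be a power of 2 with $\ell-1\ge8c(c+1)/\delta$, and let $\mathbb F=\mathbb F_{\ell^2}$. We use two published facts.

- For each $\beta=\ell^r$, $r\ge1$, the Garcia–Stichtenoth tower [18] contains a function field over $\mathbb F$ of genus less than $\beta$, with a rational place $P_\infty$ and a set $\mathcal P$ of $(\ell-1)\beta$ other rational places.
- For $\rho<2\beta$, a generator matrix of the code obtained by evaluating the Riemann–Roch space $\mathcal L(\rho P_\infty)$ on $\mathcal P$ is computable in time polynomial in $\beta$ [19].

By the Weierstrass gap theorem, there are nonzero functions $h_1,\dots,h_\beta$, regular outside $P_\infty$, with pole orders $\rho_1<\dots<\rho_\beta<2\beta$. Evaluation on $\mathcal P$ is injective in this range. So the value vectors of such functions are found by choosing a new codeword whenever the dimension of the nested codes increases.

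Put $v_i=(h_i,h_i^2,\dots,h_i^c)^{\mathsf T}$. Let $S\subseteq[\beta]$ be nonempty and $d=\min(c,|S|)$. By the Cauchy–Binet and Vandermonde formulas, the leading $d\times d$ minor of $\sum_{i\in S}v_iv_i^{\mathsf T}$ is
$$D_S=\sum_{\substack{i_1<\dots<i_d\\ \text{in }S}}\ \prod_{t}h_{i_t}^2\prod_{t<t'}(h_{i_{t'}}-h_{i_t})^2 .$$
The displayed term has pole order $2\sum_t t\rho_{i_t}$, which is maximized only by the $d$ largest elements of $S$. Hence $D_S\ne0$, and its pole order is less than $2c(c+1)\beta$. Therefore $D_S$ vanishes on at most a fraction $\delta/4$ of $\mathcal P$.

We now define the tagging. For $t\ge0$, let $J_t=\{2^t,\dots,2^{t+1}-1\}$, and let $\beta_t$ be the least power of $\ell$ that is at least $2^{t+2}/\delta$. Distribute the places $\mathcal P$ for $\beta_t$ equally among the members of $J_t$. Each receives $(\ell-1)\beta_t/2^t$ places, an integer less than $4\ell^2/\delta$.

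For $j\in J_t$ and $i\le\beta_t$, let $u_j(i)$ be the concatenation of the vectors $v_i(P)$ over the places $P$ of $j$, padded with zeros to length $k=c\lceil4\ell^2/\delta\rceil$. For $i>\beta_t$ let $u_j(i)=0$. Since $\beta_t=O(j)$, the tags are computable in the stated time.

Fix $n$ and a nonempty $S\subseteq[n]$; no index fails on the empty set. Suppose first that $\beta_t\ge n$. For $j\in J_t$, the value $D_S(P)$ is a minor of $Y_j(S)$ for each place $P$ of $j$. So $j$ fails only if $D_S$ vanishes at all its places, which happens for at most $\delta2^t/4$ members of $J_t$. Summing over all $t$ with $2^t\le n$ gives fewer than $\delta n/2$ indices.

If instead $\beta_t<n$, then every $j\in J_t$ satisfies $j<2^{t+1}<\delta n/2$. Altogether, fewer than $\delta n$ indices in $[n]$ fail on $S$. $\square$
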